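# Minimax estimation of the treatment effect subspace in observational studies: when confounding and an unknown link compound

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment regimes are often learned after reducing $p$ covariates to $u$ linear indices that carry the heterogeneity of the treatment effect. In an observational study, confounding may still involve all $p$ covariates. We study how accurately the reducing subspace can then be estimated. We assume fixed $p$, bounded outcomes, a bounded continuous covariate density, and a continuous propensity score with overlap. The main effect is $\beta$-Hölder, and the link is nondegenerate and $\gamma$-Hölder with $\gamma\ge\max(2,\beta)$. We construct an estimator with risk $O(n^{-\rho}\log n)$, for an explicit exponent $\rho$ with three regimes, and a confidence set of that radius with finite-sample coverage. For sufficiently large model constants, we prove that $\rho$ is the minimax exponent if $\beta\le1$, or $u\le2\gamma$, or $\gamma\ge1+\beta(1+u/p)$. In these cases, whenever $u>2\gamma$, the minimax rate is polynomially slower than both the rate attainable with a known link and the rate attainable in a randomized trial. The two nuisance functions therefore compound. The upper bound rests on matching treated–control pairs a second time, on the index. The lower bound reduces the study to a trial whose observations carry graded biases.

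## 1 Introduction

An individualized treatment regime (ITR) selects a treatment from a patient's covariates. The optimal regime is determined by the conditional average treatment effect (CATE). When the CATE varies along only a few linear combinations of the covariates, these span its central mean subspace (Cook and Li 2002). That subspace identifies the effect modifiers and provides a small domain on which to learn a regime.

Son, Lila and Chan (2026) estimate this subspace without assuming that it also suffices for confounding adjustment. They combine gradient kernel dimension reduction (Fukumizu and Leng 2014) with kernel balancing weights (Wong and Chan 2018), and they require no smoothness of the covariate density or propensity score beyond continuity. With estimated weights, their guarantees are consistency statements. This leaves open how accurately the subspace can be recovered, by any method, when the effect is low-dimensional but the confounding is not.

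Existing rates for this subspace use more structure. Liang and Yu (2018) obtain root-$n$ estimation for up to five indices, in a theory with a known propensity score and a smooth covariate density. Huang and Yang (2020) impute counterfactual outcomes after a further dimension reduction. In ordinary regression with a twice differentiable link, Dalalyan, Juditsky and Spokoiny (2008) obtain, up to logarithms, the rate $n^{-1/2}$ for $u\le4$ indices and $n^{-2/u}$ for $u>4$.

A separate literature studies the CATE itself when the outcome regression is rough. Gao and Han (2020) show that retaining only unusually close matches is nearly minimax for smoothness at most one. Kennedy et al. (2024) treat higher smoothness under conditions on the design. For rough designs, Dobriban et al. (2026) correct close pairs with more distant neighbours to estimate a variance, and Aronow and Lopatto (2026) prove nearly matching lower bounds by perturbing the design density. Hou and Li (2026) obtain the corresponding exponent for the CATE at a point. None of these works involves an unknown index.

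We consider both difficulties together. The main effect is $\beta$-Hölder in $p$ variables, and the link is $\gamma$-Hölder in $u$ variables, with $\gamma\ge\max(2,\beta)$. One might expect the minimax rate to be the slower of the rates that each unknown function imposes alone. We show that this holds for $u\le2\gamma$. For $u>2\gamma$ we show that it fails, and find the correct exponent, provided that $\beta\le1$ or $\gamma\ge1+\beta(1+u/p)$. For example, with a Lipschitz main effect and a twice differentiable link, the new regime begins at five indices. To our knowledge these are the first minimax rates for a multi-index treatment effect subspace under unrestricted continuous treatment assignment.

Our upper bound holds for all $\gamma\ge\max(2,\beta)$. It uses the close-pair idea of the works above twice: first on the covariates, and then on the index, with the first-round comparisons as units. Our lower bound builds on the moment matching of Robins et al. (2009) and Aronow and Lopatto (2026). We put that idea in a form that can also be applied twice. The first application controls which observations are informative about the effect. The second perturbs the locations of those informative observations so as to hide a rotation of the subspace.

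Section 2 gives the model, Section 3 the procedure, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

We observe $n$ independent copies of $(X,A,Y)$, where $X\in[0,1]^p$, $A\in\{-1,+1\}$ and $Y=Y(A)\in[-1,1]$. The propensity score is $\pi(a,x)=\Pr(A=a\mid X=x)$. The Hölder ball $\mathcal H^\sigma(L)$ consists of the functions on a Euclidean space whose derivatives of order less than $\sigma$ are bounded by $L$, and whose derivatives of order $\lceil\sigma\rceil-1$ are Hölder with exponent $\sigma-\lceil\sigma\rceil+1$ and constant $L$. A *frame* is a $p\times u$ matrix with orthonormal columns. Throughout, the following parameters are fixed and known:
$$1\le u<p,\qquad \beta>0,\qquad \gamma\ge\max(2,\beta),\qquad L\ge2 .$$

**Assumption 1 (No unmeasured confounding).** Given $X$, treatment is independent of $\{Y(+1),Y(-1)\}$.

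**Assumption 2 (Design).** $X$ has a continuous density bounded above by $L$. Each $\pi(a,\cdot)$ is continuous and at least $1/L$.

**Assumption 3 (Central mean subspace).** For a frame $B_0$, a main effect $\mu\in\mathcal H^\beta(L)$ and a link $h\in\mathcal H^\gamma(L)$,
$$\mathbb E[Y\mid X,A]=\mu(X)+A\,h(B_0^\top X).$$

**Assumption 4 (Nondegeneracy).** The smallest eigenvalue of $\mathbb E[\nabla h(B_0^\top X)\nabla h(B_0^\top X)^\top]$ is at least $1/L$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. The CATE is $2h(B_0^\top X)$. Assumption 4 makes $\mathrm{span}(B_0)$ its minimal reducing subspace, and is the eigenvalue condition behind gradient-based methods. The condition $\gamma\ge\beta$ says that the contrast is at least as smooth as the main effect. No lower bound is placed on the density.

We measure error by the sine of the largest principal angle,
$$\ell(B,B')=\|BB^\top-B'B'^\top\|_{\rm op}=\|B^\top(I-B'B'^\top)\|_{\rm op}.$$
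The minimax risk is $\mathcal R_n=\inf_{\hat B}\sup_{P\in\mathcal P}\mathbb E\,\ell(\hat B,B_0)$. Put
$$b=\min(\beta,1),\qquad q=p/b,\qquad \kappa=1+\beta/b,\qquad \zeta=u/\gamma,$$
and define
$$
\rho=\begin{cases}
\dfrac12, & \beta\ge p/2,\\[2mm]
\dfrac{\kappa}{q+2}, & \beta<p/2\ \text{ and }\ u\le2\gamma,\\[3mm]
\dfrac{\kappa}{q+\zeta}\cdot\dfrac{2q+u+\zeta}{2q+u+2}, & u>2\gamma .
\end{cases}\tag{1}
$$
The cases are disjoint, because $u>2\gamma$ implies $\beta<p/2$.

## 3 Method

### 3.1 Balancing on the covariates and on the index

For signed weights $w\in\mathbb R^n$ and a candidate frame $B'$, define the imbalance
$$I(w,B')=\sup_{\mu\in\mathcal H^\beta(L)}\sum_i w_i\mu(X_i)+\sup_{h\in\mathcal H^\gamma(L)}\sum_i w_iA_ih(B'^\top X_i).$$
The first term measures imbalance in the full covariate vector. The second measures imbalance along the candidate index. If $B'$ is correct, the conditional mean of $\sum_iw_iY_i$ is at most $I(w,B')$. Neither treatment group is required to reproduce the pooled sample.

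We choose the weights to make this inequality as powerful a test as possible. Fix a small $c_1>0$, depending only on the model parameters and specified in Section S1. By the Arzelà–Ascoli theorem, there are $h_1,\dots,h_J\in\mathcal H^\gamma(L)$, with $J$ independent of $n$, such that the convex sets
$$\mathcal H_j=\Big\{h\in\mathcal H^\gamma(L):\sup_{|v|\le\sqrt p}|\nabla h(v)-\nabla h_j(v)|\le c_1\Big\}$$
cover $\mathcal H^\gamma(L)$. Let $\mathcal C(B)\subset\mathbb R^n$ be the closure of the set of mean vectors $\{\mu(X_i)+A_ih(B^\top X_i)\}_{i\le n}$ with $\mu\in\mathcal H^\beta(L)$ and $h\in\mathcal H^\gamma(L)$. Define $\mathcal C_j(B)$ in the same way with $h\in\mathcal H_j$.

These sets are compact and convex. Let $w=w(B,j,B')$ be the unit vector along the shortest element of $\mathcal C_j(B)-\mathcal C(B')$, or zero if the two sets intersect. Then
$$\min_{m\in\mathcal C_j(B)}w^\top m-I(w,B')=\operatorname{dist}\{\mathcal C_j(B),\mathcal C(B')\},\tag{2}$$
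where the distance is Euclidean. This is the usual test between convex hypotheses (Goldenshluger, Juditsky and Nemirovski 2015). Related weights for average effects appear in Kallus (2020) and Armstrong and Kolesár (2021).

### 3.2 Estimation of the subspace

Let $\mathcal N$ be a $1/n$-net of the frames in operator norm, with $|\mathcal N|\le(Cn)^{pu}$. Set
$$T=\sqrt{2\log(2nJ|\mathcal N|^2)}+pL/\sqrt n .$$
Retain $B'\in\mathcal N$ if
$$\sum_iw_iY_i\le I(w,B')+T\quad\text{for all }w=w(B,j,B'),\ B\in\mathcal N,\ j\le J.$$
The estimator $\hat B$ is the first retained frame in a fixed ordering, or a fixed frame if none is retained. The confidence set $\hat{\mathcal S}$ consists of all frames within $\ell$-distance $1/n$ of a retained frame.

### 3.3 Interpretation of the exponent

This subsection is informal. Neighbouring observations are typically $\delta=n^{-1/p}$ apart. Take a treated–control pair at distance $r\le\delta$, and use its neighbours to correct for the local slope. The pair reveals the contrast with bias $(r/\delta)^b\delta^\beta$, and there are about $n^2r^p$ such pairs. Thus about
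$$N(t)=\min(n,\,n^\kappa t^q)$$
comparisons have bias at most $t$. With a known link, the attainable error solves $\epsilon^2N(\epsilon)=1$.

With an unknown link, we must contrast two comparisons that have nearly the same index. Other comparisons are needed to correct for the slope of the link. Those with bias $t$ are spaced $H=N(t)^{-1/u}$ apart in the index, and the best choice has $t=H^\gamma$. Two comparisons with bias $\epsilon=st$ are then useful if their indices are within $sH$. Solving
$$\epsilon^2\,N(st)^2(sH)^u=1$$
gives the last line of (1). The solution has $s\to0$ exactly when $u>2\gamma$.

## 4 Theoretical guarantees

We first give the guarantee for the procedure of Section 3.

**Theorem 1.**

(i) *Under Assumption 3, $\Pr(B_0\in\hat{\mathcal S})\ge1-1/n$ for every $n$, conditionally on all covariates and treatments.*

(ii) *There is $C=C(p,u,\beta,\gamma,L)$ such that, for all large $n$ and all $P\in\mathcal P$, with probability at least $1-2/n$,*
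$$\ell(\hat B,B_0)\le\sup_{B\in\hat{\mathcal S}}\ell(B,B_0)\le Cn^{-\rho}\log n .$$
*In particular, $\mathcal R_n=O(n^{-\rho}\log n)$.*

The next theorem shows that no estimator has a better exponent. Write
$$\rho_1=\min\Big\{\frac12,\frac{\kappa}{q+2}\Big\},\qquad \rho_2=\min\Big\{\frac12,\frac{\gamma+1}{u+2}\Big\}.$$

**Theorem 2.** *There is $L_0=L_0(p,\beta,\gamma)$ such that the following holds for $L\ge L_0$, every $\eta>0$ and all large $n$. We always have $\mathcal R_n\ge n^{-\rho_1-\eta}$. If*
$$\beta\le1,\quad\text{or}\quad u\le2\gamma,\quad\text{or}\quad\gamma\ge1+\beta(1+u/p),\tag{3}$$
*then $\mathcal R_n\ge n^{-\rho-\eta}$. Hence $\mathcal R_n=n^{-\rho+o(1)}$ under (3).*

Condition (3) covers every main effect of smoothness at most one, and every model with $\gamma\ge2\beta+1$. The first two lines of (1) equal $\rho_1$. This is the formal limit of the exponent of Hou and Li (2026) for an infinitely smooth effect and a propensity score of smoothness zero. The third line is new.

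Since $\rho_1=1/2$ exactly when $\beta\ge p/2$, the root-$n$ threshold does not need (3).

**Corollary 1.** *For $L\ge L_0$, the root-$n$ rate is attainable over $\mathcal P$ up to logarithmic factors if and only if $\beta\ge p/2$.*

The threshold involves $p$ and not $u$, so reducing the dimension of the effect does not relax it. To interpret the third regime, we remove each difficulty in turn.

**Proposition 1.** *Over $\mathcal P$, risk $O(n^{-\rho_1}\log n)$ is attainable if the link is known. Risk $O(n^{-\rho_2}\log n)$ is attainable if instead the propensity score is known, as in a randomized trial.*

**Corollary 2.** *If $u\le2\gamma$, then $\rho=\min(\rho_1,\rho_2)$. If $u>2\gamma$, then $\rho<\min(\rho_1,\rho_2)$. Thus, for $u>2\gamma$, $L\ge L_0$ and under (3), the minimax rate is polynomially slower than both rates of Proposition 1.*

For $\beta=1$, $\gamma=2$, $p=10$ and $u=9$, the exponents are $\rho_2=3/11$, $\rho_1=1/6$ and $\rho=134/899\approx0.149$.

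**Remark 1.** Subspace error controls the value lost by the reduction. The rule $\operatorname{sign}h(B_0^\top\hat B\hat B^\top x)$ depends only on $\hat B^\top x$. It can differ from the optimal rule only where $|h(B_0^\top x)|\le pL\,\ell(\hat B,B_0)$. So the best regime on the estimated subspace loses at most $2pL\,\ell(\hat B,B_0)$ in value. This does not include the error of learning that regime.

## 5 Conclusion

Under (3), we have determined the minimax exponent for the central mean subspace of a treatment effect when confounding involves all covariates. Confounding leaves only a small set of accurate treated–control comparisons. When the link is rough relative to its dimension, those comparisons must themselves be matched, which slows the rate again.

The results have three limitations. When (3) fails, we show only that the exponent lies between $\rho$ and $\rho_1$. Our least favourable densities vanish on part of the cube, as do those of Kennedy et al. (2024), so the lower bound does not cover densities bounded away from zero. Finally, the procedure uses known smoothness and searches a net of frames. It is a statistical benchmark rather than a practical algorithm.

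---

# Supplementary Material

Positive constants $c,C$ may change from line to line and never depend on $n$. Lebesgue measure is written $|\cdot|$.

## S1 Proof of Theorem 1

The matchings in this section are devices of the proof. They may depend on the true law and on auxiliary randomness.

### S1.1 One round of matching

**Lemma S1.** *Let $G\subset[-p,p]^d$ be measurable with $|G|\ge c_0$. Let $0<r\le\delta\le1$ and $\nu\le\delta^{-d}$. Let $\Xi,\Xi',\Xi''$ be independent Poisson processes on $G$ with intensities $\nu,\nu,\delta^{-d}$.*

*There are a nonrandom $G'\subset G$ with $|G'|\ge3|G|/4$ and a randomized rule that acts independently in the cubes $Q$ of the grid of side $\delta$. In each cube, the rule selects at most one matched set. This consists of an anchor $x\in\Xi$, a partner $x'\in\Xi'$, and a fixed number of helpers $x_i\in\Xi''$. The anchor has subprobability density $c\nu^2r^d\,1_{G'\cap Q}$, and every $g\in\mathcal H^\sigma(C_0)$ satisfies*
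$$|g(x)-g(x')|\le C(r/\delta)^{\min(\sigma,1)}\Big\{\delta^\sigma+\max_i|g(x_i)|\Big\}.\tag{S1}$$
*The constants depend only on $p,d,\sigma,c_0,C_0$.*

*Proof.* Divide each cube into equal subcubes with side in $[r/2,r]$. Obtain $G'$ by deleting every cube and subcube in which $G$ occupies a fraction less than $c'$. For small $c'$, this deletes measure at most $|G|/4$.

Fix a cube $Q$ that was not deleted. Require that $\Xi$ and $\Xi'$ each have exactly one point in $Q$, and that these lie in the same undeleted subcube. On this event, $x$ has density at least $e^{-2}c'\nu^2(r/2)^d$ on $G'\cap Q$.

Let $J'$ be the dimension of the space of polynomials of degree less than $\sigma$. After rescaling $Q$ to the unit cube, the interpolation determinant of $J'$ points is a nonzero polynomial in their coordinates. For small $c''$, the set on which its modulus is below $c''$ therefore has measure at most $(c')^{J'}/2$. So, with probability at least $e^{-1}(c')^{J'}/(2J'!)$, the process $\Xi''$ has exactly $J'$ points in $Q$ and their determinant has modulus at least $c''$. Require this also. Then thin the selection to make the anchor density exactly as stated.

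For $\sigma\le1$, (S1) is the Hölder condition. For $\sigma>1$, let $g^\circ$ be the Taylor polynomial of $g$ at the centre of $Q$. On $Q$,
$$|g-g^\circ|+\delta|\nabla(g-g^\circ)|\le C\delta^\sigma .$$
The determinant bound gives $\delta|\nabla g^\circ|\le C\max_i|g^\circ(x_i)|$ on $Q$. Since $|x-x'|\le Cr$, (S1) follows. ∎

### S1.2 Separation of the candidate models

**Lemma S2.** *Let $c_1$ be sufficiently small and $n$ large. Let $B,B'$ be frames such that $\mathbb E[\nabla h_j(B^\top X)\nabla h_j(B^\top X)^\top]\succeq I/(2L)$. There is $\epsilon\asymp(n/\log n)^{-\rho}$ such that, if $\ell=\ell(B,B')\ge C\epsilon$, then*
$$\operatorname{dist}\{\mathcal C_j(B),\mathcal C(B')\}\ge c\,\ell/\epsilon,$$
*except with a probability that is uniformly $O(n^{-a})$ for every $a>0$.*

*Proof.* **Step 1: A region where the models differ.** For a link $h$, put
$$D_h(x)=h(B^\top x)-h(B^\top B'B'^\top x),\qquad D=D_{h_j}.$$
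On $[0,1]^p$ we have $|D_h|\le C\ell$. For $h\in\mathcal H_j$ we also have $|D_h-D|\le c_1\sqrt p\,\ell$.

Choose a unit vector $e\perp\mathrm{span}(B')$ with $|B^\top e|=\ell$. The function
$$\partial_eD/\ell=\nabla h_j(B^\top x)^\top B^\top e/\ell$$
is bounded and Lipschitz, with constants independent of $\ell$. Its second moment is at least $1/(2L)$. Partitioning $[0,1]^p$ into a bounded number of small cubes, we find a cube $U$ with $\Pr(X\in U)\ge c$ on which $|\partial_eD|\ge c\ell$. Since the density is bounded above, there is $G\subset U$ with $|G|\ge c$ on which the density is at least $c$.

**Step 2: Choice of scales.** Except with probability $e^{-cn}$, the sample contains a Poisson sample of mean size $n/2$. Let $M=\lceil\log n\rceil$. By overlap, thinning and splitting, we obtain $2M$ independent Poisson processes of treated covariates and $4M$ of control covariates. Each has the same constant intensity $\bar n\asymp n/\log n$ on $G$.

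Put $N(t)=\min(\bar n,\bar n^\kappa t^q)$ and $\epsilon=\bar n^{-\rho}$. Let $s_0\le1$ be a small constant, fixed in Step 6.

- If $u\le2\gamma$, take $t=\epsilon$ and $s=s_0$. Here $N(\epsilon)=\epsilon^{-2}$ and $\zeta\le2$.
- If $u>2\gamma$, take $t=\bar n^{-\kappa/(q+\zeta)}$ and $s=\epsilon/t=t^{(\zeta-2)/(2q+u+2)}$. Since $\beta\zeta<p$, we have $N(t)=t^{-\zeta}$ and $N(\epsilon)=s^qN(t)$.

In both cases, for large $n$,
$$st\le\epsilon\le t,\qquad s\le s_0,\qquad N(t)t^\zeta\ge1,\qquad N(\epsilon)^2s^u/N(t)\ge c\epsilon^{-2}.\tag{S2}$$

**Step 3: Matching on the covariates.** For each tolerance $t'\in\{\epsilon,t\}$, apply Lemma S1 to $M$ independent triples of processes. Take treated anchors, control partners and control helpers, with
$$d=p,\quad\sigma=\beta,\quad\nu=\bar n,\quad\delta=\bar n^{-1/p},\quad r=\delta\min\{1,(t'/\delta^\beta)^{1/b}\}.$$
Then $\nu^2r^p=N(t')$ and $(r/\delta)^b\delta^\beta\le t'$. Call the anchors of tolerance $\epsilon$ *fine*, and those of tolerance $t$ *coarse*.

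Let $\mathsf p\le1$ be the probability of a selection in a given cube. For $k\le M$,
$$\Pr\{\mathrm{Bin}(M,\mathsf p)\ge k\}\ge\mathsf p^k\ge\Pr\{\mathrm{Poi}(\mathsf p)\ge k\}.$$
Selected anchors are independent and uniform on $G'\cap Q$. We can therefore couple them to contain a Poisson process of intensity $cN(t')$ on $G'$. The coupling fails only if some Poisson count exceeds $M$, which has probability at most $Cn/M!$.

The fine and coarse processes are independent, and distinct anchors have disjoint matched sets. Let $G^*$ be the intersection of the two sets $G'$, so that $|G^*|\ge|G|/2$.

**Step 4: Variation within fibres.** Let $F_v=\{x:B'^\top x=v\}$, with its $(p-u)$-dimensional measure. By Fubini's theorem, $|F_v\cap G^*|\ge c$ for a set of $v$ of measure at least $c$.

The fibres are unions of lines parallel to $e$, along which $|\partial_eD|\ge c\ell$ within $U$. Hence, for all $a$ and all $c_2>0$,
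$$|F_v\cap U\cap\{|D-a|\le2c_2\ell\}|\le Cc_2.$$
Fix $c_2$ small, and take $a$ to be a median of $D$ on $F_v\cap G^*$. Then both sets $\{\pm(D-a)>2c_2\ell\}$ meet $F_v\cap G^*$ in measure at least $c$.

Round the median to a multiple of $c_2\ell$. Since $|D|\le C\ell$, there are boundedly many possible values. We thus obtain a single number $a$ and a set $G_2\subset\mathbb R^u$ with $|G_2|\ge c$ such that both
$$G^\pm=\{x\in G^*:\pm(D(x)-a)\ge c_2\ell\}$$
meet every $F_v$, $v\in G_2$, in measure at least $c$.

The constant $c_2$ does not depend on $c_1$. Choose $c_1\le\min\{c_2/(2\sqrt p),\,1/(5\sqrt L)\}$. Then
$$D_h(x)-D_h(x')\ge c_2\ell\qquad\text{for }x\in G^+,\ x'\in G^-,\ h\in\mathcal H_j.\tag{S3}$$

**Step 5: Matching on the index.** Project three families by $B'^\top$: the fine anchors in $G^+$, the fine anchors in $G^-$, and the coarse anchors in $G^*$. After thinning, they are independent Poisson processes on $G_2$, with intensities $cN(\epsilon)$, $cN(\epsilon)$ and $cN(t)$.

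Define $H$ by $H^{-u}=cN(t)$, so that $H^\gamma\le Ct$ by (S2). Apply Lemma S1 with $d=u$, $\sigma=\gamma$, $\delta=H$ and $r=sH$. The number of second-round matched sets is a sum of independent indicators. By (S2), its mean is at least
$$cN(\epsilon)^2(sH)^u\ge c\epsilon^{-2}.$$
By the Chernoff bound, there are at least $c\epsilon^{-2}$ such sets, except with probability $\exp(-c\epsilon^{-2})$. They involve disjoint groups of observations.

**Step 6: Each second-round set forces a discrepancy.** Take mean vectors $m\in\mathcal C_j(B)$ and $m'\in\mathcal C(B')$, generated by $(\mu,h)$ and $(\mu',h')$. Put
$$\Delta(x)=h(B^\top x)-h'(B'^\top x),\qquad g_1=\mu-\mu'-\Delta .$$
Then $m_i-m_i'$ equals $g_1(X_i)$ for a control and $g_1(X_i)+2\Delta(X_i)$ for a treated unit. Since $\gamma\ge\beta$, we have $g_1\in\mathcal H^\beta(C)$.

Fix a second-round set, and let $R$ be the largest $|m_i-m'_i|$ among all observations involved in it. By (S1) for $g_1$, each of its first-round anchors $x$, of tolerance $t'$, satisfies
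$$|\Delta(x)|\le C(t'+R).\tag{S4}$$

Next write $\Delta(x)=D_h(x)-g_2(B'^\top x)$, where $g_2(v)=h'(v)-h(B^\top B'v)$ belongs to $\mathcal H^\gamma(C)$. By (S4), $|g_2|\le C(\ell+t+R)$ at the second-round helpers. Let $x\in G^+$ and $x'\in G^-$ be the two fine anchors. Combining (S3), (S4) and (S1) for $g_2$ gives
$$c_2\ell\le C(\epsilon+R)+Cs(H^\gamma+\ell+t+R)\le C'(\epsilon+R+s_0\ell).$$
The constant $C'$ does not depend on $s_0$. For $s_0$ small and $\ell/\epsilon$ large, we get $R\ge c\ell$. Summing over the disjoint sets gives $\|m-m'\|^2\ge c\ell^2\epsilon^{-2}$. This holds simultaneously for all $m,m'$, and extends to the closures. ∎

### S1.3 Completion of the proof

Choose $B_*\in\mathcal N$ within $1/n$ of $B_0$, and $j$ such that the true link is in $\mathcal H_j$. The conditional mean of $\mathbf Y=(Y_i)_{i\le n}$ is within $pL/\sqrt n$ of some $m_*\in\mathcal C_j(B_*)$.

The weights depend only on covariates and treatments. Hoeffding's inequality and a union bound show that, with conditional probability at least $1-1/n$,
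$$|w^\top(\mathbf Y-m_*)|\le T\quad\text{for all the weight vectors }w.$$
On this event $B_*$ is retained, which proves (i). By (2), every retained $B'$ also satisfies $\operatorname{dist}\{\mathcal C_j(B_*),\mathcal C(B')\}\le2T$.

Assumption 4 and $c_1\le1/(5\sqrt L)$ imply the eigenvalue condition of Lemma S2 for $(B_*,j)$ when $n$ is large. Apply that lemma with a union bound over $B'\in\mathcal N$. With probability at least $1-2/n$, every retained frame satisfies
$$\ell(B_*,B')\le CT\epsilon\le Cn^{-\rho}\log n,$$
where we used $\rho\le1/2$. This proves (ii). ∎

## S2 Proofs of Proposition 1 and the corollaries

**Known link.** Use only the known link in the definitions of Section 3. Put $\epsilon=\bar n^{-\rho_1}$, so that $N(\epsilon)=\epsilon^{-2}$. Now $\Delta(x)=h(B^\top x)-h(B'^\top x)$ is a fixed function, and $|\partial_e\Delta|\ge c\ell$ on $U$. Hence $|\Delta|\ge c\ell$ on a subset of $G'$ of measure at least $c$. This subset contains at least $c\epsilon^{-2}$ fine anchors, outside an event of the same small probability as before. By (S4), each forces a discrepancy of at least $c\ell$. Section S1.3 then applies.

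**Known propensity score.** The variable $Z=AY/\{2\pi(A,X)\}$ is bounded by $L/2$ and has conditional mean $h(B_0^\top X)$ given $X$. Apply the procedure to $(X_i,Z_i)$, with mean vectors $\{h(B^\top X_i)\}_i$ and with $T$ multiplied by $L$. Step 3 is unnecessary, since each observation is itself an anchor satisfying (S4). So $N\equiv\bar n$.

Put $\epsilon=\bar n^{-\rho_2}$. Then (S2) holds with $(t,s)=(\epsilon,s_0)$ if $u\le2\gamma$. It holds with $t=\bar n^{-\gamma/u}$ and $s=\epsilon/t$ otherwise. The rest of the proof is unchanged. ∎

**Corollaries.** Corollary 1 follows from Theorems 1 and 2. If $u\le2\gamma$, then $\rho_2=1/2$ and $\rho=\rho_1$. If $u>2\gamma$, then $\zeta>2$, so $(x+\zeta)/(x+2)$ is strictly decreasing in $x>0$. Comparing $x=2q+u$ with $x=q$ gives $\rho<\rho_1$. Comparing it with $x=u$, and using $\kappa/(q+\zeta)<1/\zeta$, gives
$$\rho<\frac{u+\zeta}{\zeta(u+2)}=\rho_2 .$$
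The inequality $\kappa/(q+\zeta)<1/\zeta$ is equivalent to $\beta\zeta<p$. ∎

## S3 Two lemmas for the lower bound

It is easy to hide a signal with a regression function chosen after seeing the design. Lemma S4 shows that such a choice can be imitated by a prior drawn before the design. Lemma S3 supplies the functions to be imitated.

Let $\mathcal Z$ be a compact metric space and $\Theta$ a real Banach space. For $\chi:\mathcal Z^k\to\Theta$, define the projective tensor norm (Varopoulos 1967)
$$\|\chi\|_\otimes=\inf\Big\{\sum_{l=1}^\infty\|\theta_l\|:\ \chi(z)=\sum_{l=1}^\infty g_{l1}(z_1)\cdots g_{lk}(z_k)\,\theta_l\Big\},$$
where the $g_{li}$ are continuous and $|g_{li}|\le1$. We call such functions *kernels*. The norm dominates the supremum norm. It is submultiplicative under multiplication by scalar kernels, and does not increase under composition with continuous maps of the individual coordinates. Let $C^\sigma$ denote the Hölder space on $[-1,1]^d$.

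### S3.1 Interpolation kernels

Fix an integer $l_0\ge1$. A *pattern* on $k$ points is a symmetric array $\alpha=(\alpha_{ij})_{i\ne j}$ with entries in $\{0,\dots,l_0\}$. Put $|\alpha|=\max_i\sum_{j\ne i}\alpha_{ij}$. For $k\le1$ there is one pattern, with $|\alpha|=0$.

**Lemma S3.** *For $k\le K$, there are nonnegative scalar kernels $\chi_\alpha$ on $([-\frac12,\frac12]^d)^k$ that sum to one and satisfy $\|\chi_\alpha\|_\otimes\le C$. Where $\chi_\alpha>0$, we have $|x_i-x_j|\le C2^{-\alpha_{ij}}$.*

*If $|\alpha|<l_0$, there are also $C^\sigma$-valued kernels $E_{\alpha i}$ with*
$$\|E_{\alpha i}\|_\otimes\le C2^{\min(\sigma,1)|\alpha|}.$$
*Where $\chi_\alpha>0$, the function $E_{\alpha i}(x_1,\dots,x_k)$ equals one at $x_i$ and zero at the other $x_j$. For $\sigma\ge1$, these statements hold with $C^\sigma$ replaced by its subspace of polynomials of degree at most $K$. The constants do not depend on $l_0$.*

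*Proof.* Let $\phi\in C_c^\infty(\mathbb R^d)$ and $l\ge0$. Expand $\phi$ in a Fourier series with a period $C2^l$, large enough that periodization does not affect the relevant arguments. The absolute sum of the coefficients is a Riemann sum of a rapidly decreasing function. The addition formulas for sine and cosine then give
$$\|\phi(2^l(x_1-x_2))\|_\otimes\le C.$$
For $\sigma<1$, the same expansion shows that the $C^\sigma$-valued kernel $x_1\mapsto\phi(2^l(\cdot-x_1))$ has norm at most $C2^{\sigma l}$.

Now take $\phi$ radial and nonincreasing, equal to one for $|y|\le1$ and zero for $|y|\ge2$. Define
$$\phi_0(y)=1-\phi(2y),\qquad\phi_{l_0}(y)=\phi(2^{l_0}y),$$
and $\phi_l(y)=\phi(2^ly)-\phi(2^{l+1}y)$ for $0<l<l_0$. Put $\chi_\alpha=\prod_{i<j}\phi_{\alpha_{ij}}(x_i-x_j)$. This proves the first part.

If $|\alpha|<l_0$ and $\chi_\alpha>0$, then each $2^{\alpha_{ij}}|x_i-x_j|$ lies in $[\frac12,2+\sqrt d]$. Let $\Psi$ be a smooth, compactly supported vector field equal to $y/|y|^2$ on this annulus. For $\sigma\ge1$, take
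$$E_{\alpha i}=\prod_{j\ne i}\big\langle\,\cdot-x_j,\ 2^{\alpha_{ij}}\Psi\big(2^{\alpha_{ij}}(x_i-x_j)\big)\big\rangle .$$
For $\sigma<1$, take $E_{\alpha i}=\phi(2^{|\alpha|+2}(\cdot-x_i))$. Both have the stated values, and the norm bounds follow from the first paragraph. ∎

### S3.2 Imitating a design-dependent perturbation

Let $\mathsf P$ be an exchangeable law on finite sequences $z$ from $\mathcal Z$, and write $|z|$ for the length. Assume $\mathsf P(|z|=k)\le\lambda^k$ for some $\lambda\le1/4$. For $0<r\le1/2$, let
$$\Omega=\{\omega=(f,\theta):\ f\text{ continuous on }\mathcal Z,\ \|f-1\|_\infty\le r,\ \theta\in\Theta,\ \|\theta\|\le1\}.$$
Define the tilted law $\mathsf P_f=p_f\mathsf P$ by
$$p_f(z)=Z(f)^{-1}\prod_if(z_i),$$
where $Z(f)\in[\frac12,2]$ is the normalizing constant. Uniformly in $f$,
$$p_f\le C_K\ \text{ on }\{|z|\le K\},\qquad\mathsf P_f(|z|>K)\le C_K\lambda^{K+1}.\tag{S5}$$
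A polynomial on $\Theta$ means a polynomial in finitely many continuous linear functionals.

**Lemma S4.** *Fix integers $K,K',M$ and a constant $C_0$. Let $\{\chi_\alpha\}_{\alpha\in\mathcal I}$ be a finite family of scalar kernels of norm at most $C_0$. Each is supported on sequences of one length at most $K$, and they sum to one on $\{|z|\le K\}$. Let $\varsigma\le cr^K/|\mathcal I|$, where $c=c(K,K',M,C_0)$. For each $\omega$ and $\alpha$, let $\vartheta_{\omega\alpha1},\dots,\vartheta_{\omega\alpha M}$ be $\Theta$-valued kernels of norm at most $\varsigma$, on sequences of the same length as $\chi_\alpha$.*

*There is a countably supported prior $\Pi$ on $\Omega$ with the following property. For any numbers $|w_\alpha-1|\le\varsigma$ and $|c_{\alpha m}|\le1$, there is a measure $0\le\Pi'\le2\Pi$ such that*
$$\int p_f(z)\Phi(\theta)\,d\Pi'=\int p_f(z)\operatorname{Sym}\Big[\sum_\alpha w_\alpha\chi_\alpha(z)\,\Phi\Big(\theta+\sum_mc_{\alpha m}\vartheta_{\omega\alpha m}(z)\Big)\Big]d\Pi\tag{S6}$$
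*for all $|z|\le K$ and all polynomials $\Phi$ of degree at most $K'$. Here $\operatorname{Sym}$ averages over the orderings of $z$, with $\Phi$ held fixed.*

*Proof.* Say that a signed measure $\nu$ on $\Omega$ *represents* an expression in $(z,\Phi)$ if that expression equals $\int p_f(z)\Phi(\theta)\,d\nu$ for all such $z$ and $\Phi$.

**Step 1: Elementary terms.** Let $k\le K$ and $j\le K'$. Let $|g_i|\le1$ be continuous, and let $\theta,\theta_1,\dots,\theta_j$ lie in the unit ball. We represent
$$1\{|z|=k\}\operatorname{Sym}[g_1(z_1)\cdots g_k(z_k)]\ \nabla^j\Phi(\theta)[\theta_1,\dots,\theta_j].\tag{S7}$$
Put $f_a=a_0+\sum_ia_ig_i$ and $\theta_{a'}=a_0'\theta+\sum_ia_i'\theta_i$. The function
$$F(a,a')=\Phi(\theta_{a'})\prod_{i\le|z|}f_a(z_i)$$
is a polynomial of degree at most $K$ in $a$ and at most $K'$ in $a'$. It is homogeneous of degree $|z|$ in $a$. Therefore $\partial_{a_1}\cdots\partial_{a_k}\partial_{a'_1}\cdots\partial_{a'_j}F$, evaluated at $a=0$ and $a'=(1,0,\dots,0)$, is $k!$ times (S7).

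Consider the box
$$|a_0-1|,\ |a_1|,\dots,|a_k|\le\frac r{K+1},\qquad0\le a_i'\le\frac1{K'+1},$$
on which $(f_a,\theta_{a'})\in\Omega$. By polynomial interpolation, the derivative above is a linear combination of the values of $F$ on a fixed grid in this box. The coefficients do not depend on $F$, and their absolute sum is at most $Cr^{-K}$. Multiplying each by $Z(f_a)$ represents (S7) by a finitely supported measure of total variation at most $Cr^{-K}$.

**Step 2: General terms.** Fix $\omega=(f,\theta)$. Expand the kernels into products, and absorb $f$ into the factors $g_i$. By Step 1, each expression
$$p_f(z)\operatorname{Sym}\big[\chi_\alpha(z)\nabla^j\Phi(\theta)[\vartheta_{\omega\alpha m_1}(z),\dots,\vartheta_{\omega\alpha m_j}(z)]\big]$$
is represented by a countably supported measure of total variation at most $Cr^{-K}\varsigma^j$.

By Taylor's formula, the integrand on the right of (S6), minus $p_f(z)\Phi(\theta)$, is a finite combination of these expressions. The coefficients are at most $\varsigma$ in modulus for $j=0$, and at most $2$ for $j\ge1$. The difference is thus represented by a measure $\nu_\omega$ with $|\nu_\omega|\le\bar\nu_\omega$. Here $\bar\nu_\omega$ does not depend on $(w_\alpha,c_{\alpha m})$, and its mass is at most $C|\mathcal I|r^{-K}\varsigma\le1/2$.

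**Step 3: Positivity.** Regard $\bar\nu$ as a transition kernel on $\Omega$. Start from the point mass $\Pi_*$ at $(1,0)$, and let $\Pi$ be the probability measure proportional to $\sum_{j\ge0}\Pi_*\bar\nu^j$. The series converges, and $\Pi\bar\nu\le\Pi$. Hence
$$\Pi'=\Pi+\int\nu_\omega\,\Pi(d\omega)$$
lies between $0$ and $2\Pi$, and it satisfies (S6). ∎

## S4 Reduction to a trial with graded biases

From now on, every scale is a constant multiple of a fixed negative power of $n$. We write $a\ll a'$ if $a/a'=O(n^{-c})$ for some $c>0$. The symbol $\Lambda$ denotes a power of $\log n$ that may change from line to line. The squared Hellinger distance $\mathsf H^2$ is jointly convex and subadditive over products.

### S4.1 The least favourable family

Let $h_0$ be a fixed, smooth, compactly supported function equal to $|v|^2/(8p)$ for $|v|\le2\sqrt p$. Let $B^{(0)}=(e_1,\dots,e_u)$. Obtain $B^{(1)}$ by replacing $e_1$ with $e_1\cos\epsilon+e_p\sin\epsilon$, so that $\ell(B^{(0)},B^{(1)})=\sin\epsilon$. Put $\tau_0(x)=h_0(B^{(0)\top}x)$. In each dimension $d$, fix a smooth cutoff $\psi$ supported in $(-1,1)^d$ and equal to one on $[-\frac34,\frac34]^d$.

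The covariates will be supported on *cells*. These are closed cubes $Q\subset[0,1]^p$ of side $\delta$, with centres $x_Q$ on a lattice of spacing $2\delta$. Their total volume will be at least a constant $c_p$ depending only on $p$. We use the coordinates $(x-x_Q)/\delta$ within a cell.

Let $\mathcal Z=[-\frac12,\frac12]^p\times\{-1,+1\}$. Fix a continuous probability density $\varphi$ on the cube that vanishes on its boundary. Let $\mathsf P$ be the Poisson law with intensity $\lambda\varphi(x)/2$ in each arm, where $\lambda=4n\delta^p/c_p$, with the points listed in random order. Take $r=1/2$ and $\Theta=C^\beta$.

Given $(f_Q,\theta_Q)\in\Omega$ for each cell, draw the designs independently from $\mathsf P_{f_Q}$. Use the main effect
$$\mu(x)=\delta^\beta\sum_Q(\psi\theta_Q)\big((x-x_Q)/\delta\big),$$
and draw $Y\in\{-1,+1\}$ with mean $\mu(X)+Ah(B^{(\iota)\top}X)$, where $\iota\in\{0,1\}$.

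The result is a Poisson sample of mean size at least $2n$ from a single law. That law has a continuous density bounded in terms of $p$. Its propensity score is continuous on the cells, lies in $[\frac14,\frac34]$, and extends continuously with these bounds. The Hölder norm of $\mu$ is bounded in terms of $p$ and $\beta$.

Our links will have Hölder norm bounded in terms of $p$ and $\gamma$, and will satisfy $\|\nabla h-\nabla h_0\|_\infty=o(1)$. Since $\nabla h_0(v)=v/(4p)$ and the density is bounded above, Assumption 4 holds with a constant depending only on $p$. All these laws therefore belong to $\mathcal P$ for $L\ge L_0(p,\beta,\gamma)$ and large $n$.

The Poisson sample has at least $n$ points with probability $1-e^{-cn}$. It thus suffices to construct priors for $\iota=0,1$ whose mixture laws have total variation distance $o(1)$. The two-point testing bound then gives $\mathcal R_n\ge c\epsilon$.

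### S4.2 The law of one cell

Write $\|\xi\|_Q=\sup_Q|\xi|$ and
$$N_\delta(t)=n^2\delta^{p-\beta q}t^q.$$
Fix an integer $K_0$. Call a polynomial $\xi$ *admissible* on $Q$ if its degree is at most $K_0$ and $\|\xi\|_Q\le1/8$.

**Lemma S5.** *Suppose $n\delta^p\ll1$ and $\delta^\beta\gg t_0\ge t_1\ge t_2>0$, and put $t_3=0$. For large $n$, there are $\varsigma\ge1/\Lambda$, a probability vector $(\mathsf p_0,\dots,\mathsf p_3)$, and laws $\mathsf K_{Qj}(\xi)$ for the data in $Q$, indexed by admissible $\xi$, with the following properties.*

(a) *$\mathsf p_j\le\Lambda\delta^pN_\delta(t_{j-1})$ for $j=1,2,3$.*

(b) *The density of $\mathsf K_{Qj}(\xi)$ is a polynomial in $\xi$ of degree at most a constant $K_1$. Moreover,*
$$\mathsf H^2\{\mathsf K_{Qj}(\xi),\mathsf K_{Qj}(\xi')\}\le C\|\xi-\xi'\|_Q^2 .$$

(c) *Let $\Delta,\xi_0,\dots,\xi_3$ be admissible, with $\|\xi_j-\Delta\|_Q\le t_j$. Let $\mathsf p'$ be a probability vector with $|\mathsf p_j'-\mathsf p_j|\le\varsigma\mathsf p_j$. Generate the outcomes with mean $\mu+A(\tau_0+\Delta)$. Then, under some countably supported prior on $(f_Q,\theta_Q)$, the law of the data in $Q$ is within total variation $\delta^p/n$ of*
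$$\sum_j\mathsf p_j'\,\mathsf K_{Qj}(\xi_j).$$

In words, each cell receives a random *grade* $j$. It then displays the contrast with any prescribed polynomial bias of size at most $t_j$. The grade probabilities can be perturbed as well.

*Proof.* Since $\lambda\ll1$, we can fix $K_1$ with $\lambda^{K_1+1}\ll\delta^p/n$. Take the kernels of Lemma S3 with $d=p$, $\sigma=\beta$, $K=K_1$, and $l_0\asymp\log n$ so large that $2^{-bl_0}\le t_2$. There are at most $\Lambda$ patterns. Lemma S4, with $K=K'=K_1$, therefore allows some $\varsigma\ge1/\Lambda$.

Write $z_i=(x_i,a_i)$. For $|\alpha|<l_0$ and each monomial $x^m$ of degree at most $K_0$, set
$$\vartheta_{\alpha m}(z)=c\,\varsigma\,2^{-b|\alpha|}\sum_ia_i\,x_i^m\,E_{\alpha i}(x_1,\dots,x_k).$$
For small $c$, this kernel has norm at most $\varsigma$. Set $\vartheta_{\alpha m}=0$ for the other patterns.

Where $\chi_\alpha>0$, adding $\sum_mc_{\alpha m}\vartheta_{\alpha m}$ to $\theta$ changes the mean of the $i$th outcome by $a_i$ times a polynomial evaluated at $x_i$. By equivalence of norms on polynomials, coefficients $|c_{\alpha m}|\le1$ produce every polynomial of degree at most $K_0$ whose supremum on the cell is at most
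$$\operatorname{tol}(\alpha)=c'\varsigma\,\delta^\beta2^{-b|\alpha|}\,1\{|\alpha|<l_0\}.$$
Define the grade of $\alpha$ as the least $j$ with $t_j\le\operatorname{tol}(\alpha)$. Let $\bar\chi_j$ be the symmetrized sum of the $\chi_\alpha$ of grade $j$.

Let $\Pi$ be the prior from Lemma S4. Let $\mathsf p_j$ be proportional to the mass of the measure $\bar\chi_j(z)\,\mathsf P_f(dz)\,\Pi(d\omega)$. By (S5), the four masses sum to $1-O(\lambda^{K_1+1})$. To define $\mathsf K_{Qj}(\xi)$, draw $(\omega,z)$ from this measure, normalized. Then draw binary outcomes with means
$$\delta^\beta\theta(x_i)+a_i(\tau_0+\xi)(x_i).$$
If $\mathsf p_j=0$, use any fixed law.

*Proof of (a).* Sequences of length at most one have grade zero, because $t_0\ll\delta^\beta$. A pattern on at least two points has probability at most $C\lambda^22^{-p|\alpha|}$. To see this, condition on the point attaining the maximum in $|\alpha|$; the other points must lie in balls of radii $C2^{-\alpha_{ij}}$. A pattern of grade $j\ge1$ satisfies $2^{-b|\alpha|}\le\Lambda t_{j-1}/\delta^\beta$. Summing over patterns gives
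$$\mathsf p_j\le\Lambda n^2\delta^{2p}(t_{j-1}/\delta^\beta)^q=\Lambda\delta^pN_\delta(t_{j-1}).$$

*Proof of (b).* There are at most $K_1$ outcomes, and their means lie in $[-\frac12,\frac12]$. Both claims hold conditionally on $(\omega,z)$, and they are preserved by mixing.

*Proof of (c).* For $\alpha$ of grade $j$, take $w_\alpha=\mathsf p'_j/\mathsf p_j$, with $0/0=1$. Choose $c_{\alpha m}$ to produce the polynomial $\xi_j-\Delta$. For each $z$ and each outcome vector $y$, apply (S6) to
$$\Phi(\theta)=\prod_i\tfrac12\big[1+y_i\{\delta^\beta\theta(x_i)+a_i(\tau_0+\Delta)(x_i)\}\big].$$
On $\{|z|\le K_1\}$, the $\Pi'$-mixture is then exactly $1-O(\lambda^{K_1+1})$ times $\sum_j\mathsf p'_j\mathsf K_{Qj}(\xi_j)$. Its remaining mass is $O(\lambda^{K_1+1})$, by (S5) and $\Pi'\le2\Pi$. Normalizing $\Pi'$ proves (c). ∎

There are at most $\delta^{-p}$ cells. Replacing every cell law by the law in (c) therefore costs at most $1/n$ in total variation.

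## S5 Proof of Theorem 2

Let $\eta>0$ be arbitrarily small. We will use the identity
$$N_\delta(t)=n^{\kappa+\eta(\kappa-2)}t^q\qquad\text{when }\delta=n^{-(1+\eta)/p}.\tag{S8}$$
For $\beta\le1$, we have $N_\delta(t)=n^2t^q$ for every $\delta$.

### S5.1 The bound with exponent $\rho_1$

Suppose $\beta\ge p/2$. Take uniform covariates, $\pi=1/2$, $\mu=0$, $h=h_0$ and binary outcomes. The two laws with frames $B^{(0)}$ and $B^{(1)}$ have squared Hellinger distance $O(\epsilon^2)$. Taking $\epsilon=c/\sqrt n$ gives $\mathcal R_n\ge c/\sqrt n$.

Suppose $\beta<p/2$, so that $\rho_1>\beta/p$. Use all lattice cells contained in $[0,1]^p$, with
$$h=h_0,\qquad\delta=n^{-(1+\eta)/p},\qquad\epsilon=n^{-(1+\eta)\rho_1}.$$
Under hypothesis $\iota$, the polynomial $\Delta^\iota(x)=h_0(B^{(\iota)\top}x)-\tau_0(x)$ is $O(\epsilon)$. Apply Lemma S5 with $K_0=2$, $t_0=t_1=t_2=C\epsilon$ and $\mathsf p'=\mathsf p$. Take $\xi_0=0$ and $\xi_j=\Delta^\iota$ for $j\ge1$.

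Cells of grade zero have the same law under both hypotheses. By (a), (b) and (S8), the total squared Hellinger distance is at most
$$\Lambda\epsilon^2N_\delta(\epsilon)=\Lambda n^{-2\eta}=o(1).$$
This proves the first claim of Theorem 2, and also the second when $u\le2\gamma$.

### S5.2 The bound with exponent $\rho$ for $u>2\gamma$

**Step 1: Choice of scales.** Put
$$t=n^{-(1+\eta)\kappa/(q+\zeta)},\qquad H=t^{1/\gamma},\qquad s=t^{(\zeta-2)/(2q+u+2)},\qquad\epsilon=n^{-\eta}st .$$
Then $\epsilon=n^{-(1+\eta)\rho-\eta}$ and
$$(st)^2H^{-u}s^{2q+u}=1.\tag{S9}$$
We choose $\delta$ so that
$$n\delta^p\ll1,\qquad t\ll\delta^\beta,\qquad H^uN_\delta(t)\ll1,\qquad\delta\le H^{1+u/q}.\tag{S10}$$

If $\beta\le1$, the third condition holds for every $\delta$. Also $t^{1/\beta}\ll n^{-1/p}$, because $q>\zeta$. Moreover, $t^{1/\beta}\le H^2\ll H^{1+u/q}$, because $\gamma\ge2$ and $u<q$. Any $\delta$ with $t^{1/\beta}\ll\delta\ll\min(n^{-1/p},H^{1+u/q})$ will do.

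If $\beta>1$, take $\delta=n^{-(1+\eta)/p}$. The second condition follows from $\beta\zeta<p$, and the third from (S8). The fourth is equivalent to $\gamma\ge1+\beta(1+u/p)$, which is (3).

Finally, $s=H^{(u-2\gamma)/(2q+u+2)}\ge H^{u/q}$. So (S10) also gives $\delta\le sH$.

**Step 2: Slabs and links.** Take the cubes $S\subset[0,1]^u$ of side $H$ whose centres $v_S$ lie on a lattice of spacing $2H$. Call $S\times[0,1]^{p-u}$ a *slab*, and use the cells contained in slabs. There are at most $H^{-u}$ slabs. Each contains at most $H^u\delta^{-p}$ cells, arranged in a product lattice.

By (S10), we can fix $K_2\ge2$ such that $H^{-u}\{\Lambda H^uN_\delta(t)\}^{K_2+1}\ll1$ for every $\Lambda$. Let $\Theta$ now consist of pairs $\theta=(g,g_0)$, where $g$ is a polynomial on $\mathbb R^u$ of degree at most $K_2$ and $g_0\in\mathbb R$. Its norm is $\max(\|g\|_{C^\gamma},|g_0|)$. Given an element $\theta_S$ of the unit ball for each slab, with polynomial component $g_S$, take the link
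$$h(v)=h_0(v)+t\sum_S(\psi g_S)\big((v-v_S)/H\big).$$
Since $t=H^\gamma$, this link meets the requirements of Section S4.1, with constants independent of $K_2$.

Fix a slab and drop its subscript. Since $\epsilon\ll H$, the cutoff equals one at $(B^{(\iota)\top}x-v_S)/H$ throughout the slab, for both values of $\iota$. Thus
$$\Delta^\iota(x)=h(B^{(\iota)\top}x)-\tau_0(x)$$
is a polynomial there, of degree at most $K_2$. It is bounded by $Ct$ and has Lipschitz constant at most $Ct/H$. Also, $|\Delta^1-\Delta^0|\le C\epsilon$.

Put $v_Q=(B^{(0)\top}x_Q-v_S)/H$ and $D_\theta(Q)=\Delta^1(x_Q)-\Delta^0(x_Q)$. Then
$$\Delta^\iota(x_Q)=t\,g(v_Q)+\iota D_\theta(Q),\qquad|D_\theta(Q)|\le C\epsilon .$$

**Step 3: The graded trial.** Apply Lemma S5 with $K_0=K_2$ and
$$t_0=Ct,\qquad t_1=Cst,\qquad t_2=Ct\delta/H .$$
Under hypothesis $\iota$, let the four grades display
$$\xi_0^\iota=0,\qquad\xi_1^\iota=t\,g(v_Q)+st\,g_0,\qquad\xi_2^\iota=t\,g(v_Q)+\iota D_\theta(Q),\qquad\xi_3^\iota=\Delta^\iota.\tag{S11}$$
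The first three are constant on the cell. By Step 2 and $\delta\le sH$, we have $\|\xi_j^\iota-\Delta^\iota\|_Q\le t_j$.

Now let $\mathcal Z=\{\text{cells of the slab}\}\times\{1,2,3\}$. To define a new reference law $\mathsf P$, grade the cells independently according to $\mathsf p$. List the cells of nonzero grade, together with their grades, in random order. Then $\mathsf P(|z|=k)\le\lambda^k$, where now
$$\lambda=\Lambda H^uN_\delta(t)\ll1.$$
Take $r=\varsigma/4$, with $\varsigma$ from Lemma S5. Under a tilt $\mathsf P_f$ the cells remain independent. Their grade probabilities are proportional to $\mathsf p_0$ and $f(Q,j)\mathsf p_j$, so they satisfy the condition in Lemma S5(c).

Given $\omega=(f,\theta)$, we may therefore work with the following experiment. Draw $z\sim\mathsf P_f$, and then draw the data in each cell independently from $\mathsf K_{Qj}(\xi_j^\iota)$, where $j$ is its grade. It remains to choose a prior on $\omega$ under each hypothesis. We use independent priors across slabs.

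**Step 4: Hiding the rotation.** Apply Lemma S3 to the points $v_Q$ of the listed cells. Take $d=u$, $\sigma=\gamma$, $K=K_2$ and $s/2<2^{-l_0}\le s$. Refine each pattern by multiplying $\chi_\alpha$ by the indicator of a sequence of grades. There are at most $\Lambda$ refined patterns, and their kernels have bounded norm.

Call a refined pattern *exposed* if it has a cell of grade 3, or if it has at least two cells of grade 2 and $|\alpha|\ge l_0$. Define a correction $\vartheta_{\omega\alpha}(z)\in\Theta$ as follows.

- If the pattern is exposed or has no cell of grade 2, the correction is zero.
- If it is not exposed and has exactly one cell $Q$ of grade 2, add the constant $D_\theta(Q)/t$ to $g$, and add $-D_\theta(Q)/(st)$ to $g_0$.
- If it is not exposed and has at least two cells of grade 2, add $t^{-1}\sum_iD_\theta(Q_i)E_{\alpha i}$ to $g$, where the sum is over those cells.

Consider a pattern that is not exposed, at a sequence where its kernel is positive. By (S11), the correction leaves every grade-1 display unchanged and adds exactly $D_\theta(Q)$ to every grade-2 display. Thus hypothesis 0 with parameter $\theta+\vartheta_{\omega\alpha}(z)$ gives exactly the same conditional law of the data as hypothesis 1 with parameter $\theta$.

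Each $D_\theta(Q_i)$ is a function of the single coordinate $z_i$. Lemma S3 therefore gives
$$\|\vartheta_{\omega\alpha}\|_\otimes\le C\epsilon/(st)=Cn^{-\eta}.$$
Since $r\ge1/\Lambda$, this meets the smallness condition of Lemma S4.

Under hypothesis 0, the displays (S11) are linear in $\theta$. By Lemma S5(b), the conditional density of the slab's data given $z$ is then a polynomial in $\theta$, of degree at most $K_1K_2$ when $|z|\le K_2$. Apply Lemma S4 to these polynomials, with $K=K_2$, $K'=K_1K_2$, $M=1$ and $w_\alpha=c_{\alpha1}=1$. Use $\Pi$ under hypothesis 1, and the normalization of $\Pi'$ under hypothesis 0. By (S5) and (S6), the normalizing constant is $1+O(\lambda^{K_2+1})$.

Up to total variation $O(\lambda^{K_2+1})$, identity (S6) expresses the two laws as mixtures with the same weights. The mixing variables are $\omega$, $z$, its ordering, and a pattern drawn with probabilities given by the refined kernels. The components agree unless the pattern is exposed. For an exposed pattern, the displays differ by at most $C\epsilon$, in at most $K_2$ cells. Lemma S5(b) and convexity give, for one slab,
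$$\mathsf H^2\le C\epsilon^2\Pr(\text{exposed})+C\lambda^{K_2+1}.\tag{S12}$$

**Step 5: Exposure is rare.** By (S5), it suffices to bound the probability under $\mathsf P$. By Lemma S5(a), a cell of grade 3 occurs with probability at most $\Lambda H^uN_\delta(t\delta/H)$.

For $l\le l_0$, the fraction of cells whose $v_Q$ lies within $C2^{-l}$ of a given point is at most $C2^{-ul}$, because $2^{-l}\ge s/2\ge\delta/(2H)$. Conditioning on the point that attains $|\alpha|$, a refined pattern with at least two cells of grade 2 has probability at most
$$\Lambda\{H^uN_\delta(st)\}^2\,2^{-u|\alpha|}.$$
Here we used that the expected number of cells of each nonzero grade is at most one. Summing over patterns with $|\alpha|\ge l_0$, and using $H^uN_\delta(t)\le1$, we get
$$\Pr(\text{exposed})\le\Lambda\big\{(\delta/H)^q+s^{2q+u}\big\}.$$

Sum (S12) over the slabs. By (S9), (S10) and the choice of $K_2$, the squared Hellinger distance between the two experiments is at most
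$$\Lambda\epsilon^2H^{-u}\big\{(\delta/H)^q+s^{2q+u}\big\}+o(1)\le\Lambda\big(\epsilon^2+n^{-2\eta}\big)+o(1)=o(1).$$
By Lemma S5(c), each experiment is within total variation $1/n$ of a mixture of Poisson samples from laws in $\mathcal P$ with frame $B^{(\iota)}$. Hence
$$\mathcal R_n\ge c\,\epsilon=c\,n^{-(1+\eta)\rho-\eta}.$$
Since $\eta$ is arbitrary, Theorem 2 follows. ∎
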